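# Near-Optimal Bounds on Information Combining With Quantum Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mrs. Gerber's Lemma determines the least entropy of the sum of two independent bits with classical side information. For quantum side information, Hirche and Reeb proved a nontrivial lower bound and conjectured the optimal one. We prove their conjecture on an explicit region with nonempty interior, and up to an explicit error elsewhere. The priors are arbitrary, and the side information may have any finite dimension.

Call the excess of $H(X_1+X_2|B_1B_2)$ over the larger input entropy the *gain*. We show three results. (A) The gain is always at least $5/6$ of the conjectured minimum. (B) The guaranteed fraction tends to one, uniformly, as either input entropy approaches $0$ or $\log2$. (C) The conjecture holds exactly if the two entropies are small and not too unequal, and likewise if their distances from $\log 2$ are. For equal entropies this covers $H\le0.037$ bit and $H\ge0.963$ bit.

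The main tools are two inequalities relating a classical-quantum channel to its Nussbaum–Szkoła distributions. The first remains valid next to arbitrary further quantum side information. The second is tight for both conjectured optimizers.

## I. Introduction

Adding two independent bits increases uncertainty, and bounds on information combining measure by how much. This increase drives the polarization of polar codes. With classical side information its minimum is given by Mrs. Gerber's Lemma [1]. The proof averages over the values of the side information, a step that has no direct quantum counterpart.

Let $\rho^{X_1B_1}$ and $\rho^{X_2B_2}$ be independent classical-quantum states with binary $X_i$. Put $H_i=H(X_i|B_i)$ and
$$\Gamma=H(X_1+X_2|B_1B_2)-\max\{H_1,H_2\}.$$
Hirche and Reeb [2] bounded $\Gamma$ from below for uniform priors, using the Fawzi–Renner inequality [3]. For two identical states of small entropy $H$, their bound has order $H/\log(1/H)$.

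They also conjectured the optimal bound. Write $h$ for the binary entropy and $p*q=p(1-q)+q(1-p)$. Define $0\le q\le p\le1/2$ by
$$\{h(p),h(q)\}=\begin{cases}\{H_1,H_2\},&H_1+H_2\le\log2,\\ \{\log2-H_1,\ \log2-H_2\},&H_1+H_2\ge\log2.\end{cases}\tag{1}$$
Thus $h(q)$ is the distance of $(H_1,H_2)$ from the boundary of $[0,\log 2]^2$. The conjecture states that
$$\Gamma\ \ge\ \Gamma_*:=h(p*q)-h(p).\tag{2}$$
Binary symmetric channels attain $\Gamma_*$ in the first case of (1), and pure-state channels attain it in the second [2].

In this work we prove, for all priors and all finite-dimensional $B_1,B_2$, that
$$\Gamma\ge\max\Big\{\frac56,\ 1-\frac{3}{\log(1/q)}\Big\}\,\Gamma_*$$
(Theorem 6). We also prove (2) itself whenever $p\le1/250$ and $q\ge p^{3/2}$ (Theorem 8). At $H_1=H_2=\frac12\log2$, for example, the best bound in [2] guarantees a gain of $0.0145$ nats. Proposition 5 below guarantees $0.128$, and $\Gamma_*=0.148$. We do not prove (2) for all pairs of entropies.

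### A. Related inequalities

To our knowledge, [2] contains the best published bounds for this problem. Hirche, Guan and Tomamichel [4] solved its analogue for the sandwiched Rényi entropy of order two. De Palma and Trevisan [5] proved a conditional entropy power inequality for bosonic systems. The quantum Mrs. Gerber's lemma of Beigi and Mehrabi [6] is a different statement, about output entropies of qubit channels.

We use two known ways of attaching classical distributions to a pair of states. One rests on Frenkel's formula [7] and was developed in [8], [9]. The other is due to Nussbaum and Szkoła [10]. The Rényi divergences arising from the two constructions were compared in [11].

## II. Preliminaries

Logarithms are natural, $\bar s=1-s$, and $S(P)=-\operatorname{tr}P\log P$ for $P\ge0$. We write $d(s\|q)$ for the binary relative entropy. A binary-input channel $W$ with uniform input has conditional entropy $H(W)$ and information $I(W)=\log2-H(W)$.

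The binary symmetric channel $\mathrm{BSC}_s$ has crossover probability $s\in[0,1/2]$ and bias $a=1-2s$. A mixture of such channels is described by a probability measure, which we integrate in either variable. The information of $\mathrm{BSC}_s$ is
$$\phi(a)=\log2-h(s)=\sum_{n\ge1}\frac{a^{2n}}{2n(2n-1)}.$$
Put $G_a(v)=1/(1-a^2v^2)$ and $N_a=a^2G_a$. Termwise integration gives, for $y\in[0,1]$,
$$\phi(a)=\int_0^1\frac{\log G_a(v)}{2v^2}\,dv,\qquad \phi(a)-\phi(ay)=\int_0^1\big(1-\max\{v,y\}\big)N_a(v)\,dv.\tag{3}$$

## III. Information combining in classical information theory

A uniform bit observed through both $\mathrm{BSC}_s$ and $\mathrm{BSC}_t$ has conditional entropy
$$F(s,t)=h(s)+h(t)-h(s*t).$$
Differentiating twice gives
$$\partial_s^2F=-\frac{\sigma(s,t)}{s\bar s},\qquad \sigma(s,t)=\frac{t\bar t}{t\bar t+(1-2t)^2s\bar s}.\tag{4}$$
Both $\partial_sF$ and $h'$ vanish at $s=1/2$. Hence
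$$\beta(s,t):=\partial_sF(s,t)/h'(s)$$
is the average of $\sigma(r,t)$ over $r\in[s,1/2]$ with weight $1/(r\bar r)$. Like $\sigma$, it decreases in $s$ and increases in $t$. So $F(s,t)$ is a concave function of $h(s)$ with slope $\beta(s,t)$, which is the convexity lemma of [1]. Jensen's inequality then gives
$$\int F(s,t)\,d\nu(s)\le F(q,t)\qquad\text{whenever }\int h\,d\nu=h(q).\tag{5}$$

## IV. Information combining with quantum side information

### A. Symmetric channels

Call $W=(\rho_0,\rho_1)$ *symmetric* if $\rho_1=Z\rho_0Z$ for a Hermitian unitary $Z$. We then write
$$\rho=\tfrac12(\rho_0+\rho_1),\qquad\delta=\tfrac12(\rho_0-\rho_1),\qquad W_t=(\rho+t\delta,\ \rho-t\delta).$$

It suffices to treat symmetric channels with uniform inputs. Given arbitrary priors, add an independent uniform bit to each $X_i$ and append that bit to $B_i$. The resulting channels are symmetric, and $H_1$, $H_2$ and $\Gamma$ are unchanged.

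For symmetric $W_1,W_2$, let $W_1\boxplus W_2$ be the channel from $X_1+X_2$ to $B_1B_2$. Let $W_1\circledast W_2$ send one bit through both channels. The chain rule reads
$$H(W_1\boxplus W_2)+H(W_1\circledast W_2)=H_1+H_2.\tag{6}$$

### B. Duality

Every binary-input classical-quantum channel has a dual $W^\perp$ with $H(W^\perp)=\log2-H(W)$, and
$$H(W_1\boxplus W_2)=H_1+H_2-\log2+H(W_1^\perp\boxplus W_2^\perp);$$
see [12] and [2, Sec. IV-A]. Passing to duals therefore preserves $\Gamma$, $p$ and $q$. In proving our main theorems we may assume $H_1+H_2\le\log2$.

## V. Bounds on entropies through classical channels

We attach two mixtures of binary symmetric channels to a symmetric channel $W$. The first reproduces its entropy exactly, and is the distribution studied in [8], [9].

**Lemma 1.** There is a probability measure $\nu$ such that, for all real $c,c'$,
$$\operatorname{tr}(c\rho+c'\delta)_+=\int\tfrac12\big[(c+c'a)_++(c-c'a)_+\big]\,d\nu(a).\tag{7}$$
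It satisfies $H(W)=\int h\,d\nu$ and $H(W\circledast\mathrm{BSC}_t)=\int F(s,t)\,d\nu(s)$.

*Proof.* The function $v\mapsto\|\delta-v\rho\|_1$ is convex and even, and equals $|v|$ for $|v|\ge1$. It is therefore $\int|a-v|\,d\tilde\nu(a)$ for a symmetric probability measure $\tilde\nu$ on $[-1,1]$. The law $\nu$ of $|a|$ satisfies (7).

Frenkel's formula [7], in the form of [8, Cor. 2.3], states that for states $\omega,\rho$,
$$D(\omega\|\rho)=\int_1^\infty\Big[\frac{\operatorname{tr}(\omega-\gamma\rho)_+}{\gamma}+\frac{\operatorname{tr}(\rho-\gamma\omega)_+}{\gamma^2}\Big]d\gamma.$$
By (7), for $\omega=\rho+y\delta$ the integrand equals that of the classical channel described by $\nu$. Thus $I(W_y)=D(\rho+y\delta\|\rho)=\int\phi(ay)\,d\nu$ for $y\in[0,1]$. Taking $y=1$ gives $H(W)$. Taking $y=1-2t$ gives $H(W\boxplus\mathrm{BSC}_t)=\int h(s*t)\,d\nu$, and (6) finishes the proof. ∎

For the second mixture, let $e_i$ be an orthonormal eigenbasis of $\rho_0$ with eigenvalues $\lambda_i$. Put $f_j=Ze_j$ and
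$$c_{ij}=|\langle e_i|f_j\rangle|^2=c_{ji},\qquad m_{ij}=\frac{\lambda_i+\lambda_j}2,\qquad a_{ij}=\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j}.$$
The Nussbaum–Szkoła channel $\widehat W$ outputs $(i,j)$ with probability $c_{ij}\lambda_i$ on input $0$, and $c_{ij}\lambda_j$ on input $1$. It is a mixture of binary symmetric channels. Its measure $\mu$ is the law of $|a_{ij}|$ under the weights $c_{ij}m_{ij}$. We note that
$$\langle e_i|\rho|f_j\rangle=m_{ij}\langle e_i|f_j\rangle,\qquad\langle e_i|\delta|f_j\rangle=m_{ij}a_{ij}\langle e_i|f_j\rangle.\tag{8}$$

In the next two proofs we assume that all states are invertible. The general case follows by mixing in a vanishing amount of the maximally mixed state, which does not change the $c_{ij}$. In Theorem 3 the limit is justified by $1\le G_a\le G_1$.

**Theorem 2.** For every symmetric $W$ and every binary-input classical-quantum channel $V$,
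$$H(W\circledast V)\le H(\widehat W\circledast V).$$

For a useless channel $V$ this follows from the Golden–Thompson inequality. The point here is that the outputs of $V$ need not commute.

*Proof.* Let $\omega_0,\omega_1$ be the outputs of $V$, each multiplied by $1/2$. Put $P=\rho_0\otimes\omega_0$ and $Q=\rho_1\otimes\omega_1$. The two sides of the claim are $S(P)+S(Q)-S(P+Q)$ and
$$\sum_{ij}c_{ij}\big[S(\lambda_i\omega_0)+S(\lambda_j\omega_1)-S(\lambda_i\omega_0+\lambda_j\omega_1)\big].$$
Since $(c_{ij})$ is doubly stochastic, it suffices to show
$$S(P+Q)\ge\sum_{ij}c_{ij}\,S(\lambda_i\omega_0+\lambda_j\omega_1).\tag{9}$$

Let $P(t)=\min\{\rho_0,t\}\otimes\omega_0$, defined by functional calculus. Away from the eigenvalues,
$$P'(t)=\sum_{i:\lambda_i>t}|e_i\rangle\langle e_i|\otimes\omega_0\ge0.$$
Moreover,
$$P(t)+Q\le t\,\mathbb 1\otimes\omega_0+Q=\sum_j|f_j\rangle\langle f_j|\otimes(t\omega_0+\lambda_j\omega_1).$$
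Operator monotonicity of the logarithm yields
$$\frac d{dt}S(P(t)+Q)=-\operatorname{tr}P'(t)\big[\log(P(t)+Q)+\mathbb 1\big]\ \ge\sum_{i:\lambda_i>t}\sum_jc_{ij}\,\frac d{dt}S(t\omega_0+\lambda_j\omega_1).$$
Integrating over $t\in[0,1]$ gives (9), because $S(Q)=\sum_{ij}c_{ij}S(\lambda_j\omega_1)$. ∎

Let $\mu_i,\nu_i$ be the two measures of $W_i$. Theorem 2 and Lemma 1 give our starting point:
$$H(W_1\circledast W_2)\le\iint F(s_1,s_2)\,d\mu_1(s_1)\,d\nu_2(s_2).\tag{10}$$
The channel $\widehat W_1$ may carry less information than $W_1$. The next two results control this loss.

**Theorem 3.** Let $W$ be symmetric and $G=\int G_a\,d\mu(a)$. Then
$$I(W)\le\int_0^1\frac{\log G(v)}{2v^2}\,dv.$$

By (3), equality holds for binary symmetric channels. It also holds for pure outputs with overlap $c$, where $G=G_1/G_c$ and $I(W)=\log 2-\phi(c)$.

*Proof.* We use resolvents of left and right multiplication, as in [13]. For $v\in(0,1)$ and $t\in[-1,1]$, define
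$$\mathcal J_t(Y)=\tfrac{1+v}2(\rho+t\delta)Y+\tfrac{1-v}2Y(\rho-t\delta),\qquad R(v,t)=\langle\rho,\mathcal J_t^{-1}\rho\rangle.$$
The map $\mathcal J_t$ is positive definite for the Hilbert–Schmidt product, and affine in $t$.

Let $\mu^t$ be the Nussbaum–Szkoła measure of $W_t$, and use the eigendata of $W_t$. The eigenvectors of $\mathcal J_t$ are $|e_i\rangle\langle f_j|$, with eigenvalues $m_{ij}(1+va_{ij})$. By (8) and $a_{ji}=-a_{ij}$,
$$R(v,t)=\sum_{ij}\frac{c_{ij}m_{ij}}{1+va_{ij}}=\int G_a(v)\,d\mu^t(a).$$
In particular $R$ is even in $t$, $R(v,0)=1$ and $R(v,1)=G(v)$.

Apply the spectral theorem to $\mathcal J_0^{-1/2}(\mathcal J_1-\mathcal J_0)\mathcal J_0^{-1/2}$ and the unit vector $\mathcal J_0^{-1/2}\rho$. This gives a probability measure $\pi_v$ on $(-1,1)$, independent of $t$, with
$$R(v,t)=\int\frac{d\pi_v(\lambda)}{1+t\lambda}=\int\frac{d\pi_v(\lambda)}{1-t^2\lambda^2}.$$
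The second equality uses evenness.

On the other hand,
$$t\frac d{dt}I(W_t)=\frac t2\operatorname{tr}\delta\big[\log(\rho+t\delta)-\log(\rho-t\delta)\big]=\int a\operatorname{artanh}a\,d\mu^t=\int_0^1\frac{R(v,t)-1}{v^2}\,dv.$$
Divide by $t$ and integrate over $[0,1]$ to obtain
$$I(W)=\int_0^1\frac{dv}{2v^2}\int\log\frac1{1-\lambda^2}\,d\pi_v(\lambda).$$
By Jensen's inequality the inner integral is at most $\log G(v)$. ∎

For the exact result we need a bound on the loss in terms of $\nu$, which vanishes when $\nu$ is concentrated at a given point $q$. For $0<q\le1/14$, set
$$\psi_q(s)=\begin{cases}d(s\|q),&s\le7q,\\ \min\{s,\ 1-\log2\},&s>7q.\end{cases}$$

**Lemma 4.** For symmetric $W$, the loss $g=\int h\,d\mu-H(W)$ satisfies
$$0\le g\le\frac{H(W)}{2\log2}\qquad\text{and}\qquad g\le\int\psi_q\,d\nu.$$

*Proof.* Theorem 2 with a useless $V$ gives $g\ge0$.

For the upper bounds we complete squares, as in [10]. Fix $v\in[0,1)$ and a Hermitian $Y$, and put $Y_{ij}=\langle e_i|Y|f_j\rangle$. Then $\operatorname{tr}(\rho+v\delta)Y^2=\sum m_{ij}(1+va_{ij})|Y_{ij}|^2$, so (8) gives
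$$2\operatorname{tr}\delta Y-\operatorname{tr}(\rho+v\delta)Y^2\le\sum_{ij}\frac{c_{ij}m_{ij}a_{ij}^2}{1+va_{ij}}=\int N_a(v)\,d\mu.$$

Fix $x\in(0,1]$. Take $Y=\theta_+\Pi+\theta_-(\mathbb 1-\Pi)$, where $\theta_\pm=\pm x/(1\pm vx)$ and $\Pi$ is a projection. The maximum of the left side over $\Pi$ is
$$\operatorname{tr}K_-+\operatorname{tr}(K_+-K_-)_+,\qquad K_\pm=2\theta_\pm\delta-\theta_\pm^2(\rho+v\delta).$$
By (7), this equals $\int[N_a(v)-\varepsilon_x(a,v)]\,d\nu$, where
$$\varepsilon_x(a,v)=\frac12\sum_{a'=\pm a}\ \min_{x'=\pm x}\frac{(x'-a')^2}{(1+vx')^2(1+va')}.$$
Multiply by $1-v$, integrate, and use (3) with $y=0$. We get
$$g\le\int\Psi_x\,d\nu,\qquad\Psi_x(a)=\int_0^1(1-v)\,\varepsilon_x(a,v)\,dv.$$

We bound $\Psi_x$ in two ways. First, choosing $x'$ with the sign of $a'$ bounds $\varepsilon_x$ by the excess of $a\mapsto N_a(v)$ over its tangent at $x$. For $x=1-2q$ this gives
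$$\Psi_x(a)\le\phi(a)-\phi(x)-\phi'(x)(a-x)=d(s\|q).$$

Second, $(x'-a')/(1+vx')$ increases in $x'$ and vanishes at $x'=a'$. Hence $\Psi_x(a)\le\Psi_1(a)$ for $x\ge a$. Comparing the two choices of $x'$ at $x=1$ gives
$$N_a(v)-\varepsilon_1(a,v)=-\frac1{(1+v)^2}+\frac{2(a-v)_+}{(1-v^2)^2}.$$
It follows that $\Psi_1(0)=1-\log2$, $\Psi_1'(0)=0$ and $\Psi_1''(a)=-(1+a)^{-2}$. Therefore
$$\Psi_1(a)=2s+\log\bar s\le\min\{s,\ 1-\log2\}.$$

The choice $x=1-2q$ now gives $g\le\int\psi_q\,d\nu$. The choice $x=1$, together with $s\le h(s)/(2\log2)$, gives the remaining bound. ∎

## VI. Mrs. Gerber's Lemma with quantum side information

We first show that the classical bound survives up to an explicit error.

**Proposition 5.** Let $W_1,W_2$ be symmetric, with $H_1=h(p)$ and $H_2=h(q)$, where $0<q\le p<1/2$ and $q\le0.1101$. Put
$$x=1-2p,\quad y=1-2q,\quad b=xy,\quad M=\frac1{1-b^2},\quad\alpha=q(M+1)(1+x^2).$$
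Then $\alpha\le1/2$, and $H(W_1\boxplus W_2)\ge h(p*q)-\mathcal E$ with
$$\mathcal E=\tfrac12q^2(M+1)^2(1-x^2)(1+\alpha/2).$$

*Proof.* Since $x\le y$, we have $M(1+x^2)\le1/(1-y^2)$. Hence $\alpha\le1/(4\bar q)+q(1+y^2)<0.46$.

By (6), (10) and (5),
$$H(W_1\boxplus W_2)-H_1\ge\int[\phi(a)-\phi(ay)]\,d\mu_1(a).$$
Define $f(v)=(1-\max\{v,y\})\,G_x(v)/(2q)$. Using (3) and $N_a-N_x=(a^2-x^2)G_aG_x$, we obtain
$$H(W_1\boxplus W_2)-h(p*q)\ge2q\int(a^2-x^2)\int_0^1fG_a\,dv\,d\mu_1(a).\tag{11}$$

Next we linearize Theorem 3. Let $\ell(\theta)=\theta-1-\log\theta$. For $\theta>0$,
$$\log(G/G_x)\le\theta\,(G/G_x-1)+\ell(\theta).$$
Also $G_a/G_x-1=v^2(a^2-x^2)G_a$ and $I(W_1)=\phi(x)$. Thus, for a weight function $\theta(v)$,
$$\int(a^2-x^2)\int_0^1\theta G_a\,dv\,d\mu_1(a)\ge-\int_0^1\frac{\ell(\theta)}{v^2}\,dv.\tag{12}$$

*Choice of the weight.* The function $f$ increases from $1$ to $M$ on $[0,y]$, and decreases to $0$ on $[y,1]$. For $k\in[1,M]$, take $\theta=1$ on $[0,y]$ and $\theta=\min\{1,f/k\}$ on $[y,1]$. Then $f-k\theta$ is nonpositive up to some point $v_0$ and nonnegative afterwards. Put
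$$T(k)=\int_0^1(f-k\theta)G_x\,dv=\int_0^y(G_x-k)G_x\,dv+\int_y^1(f-k)_+G_x\,dv.$$
Clearly $T(1)\ge0$. We claim that $T(k)\le0$ at $k=(M+1)/2$.

With $m=\operatorname{artanh}(b)/b$, we have $\int_0^yG_x=ym$ and $\int_0^yG_x^2=y(M+m)/2$. The first integral in $T$ is therefore
$$-\tfrac12yM(m-1)\le-\tfrac4{15}\,yMb^4,$$
where we used $m-1\ge b^2/3+b^4/5\ge8b^4/15$.

In the second integral put $\tau=(1-v)/(1-y)$, so that $f=\tau G_x$. The function $1/G_x$ is concave in $\tau$. It equals $1/M$ at $\tau=1$ and is at least $1/(2M)$ at $\tau=0$. Consequently
$$f\le\frac{2M\tau}{1+\tau}\le\frac{M(1+\tau)}2.$$
Since also $(1-y)G_x\le1/(1+y)$, the second integral is at most
$$\frac1{1+y}\int_0^1\frac{(M\tau-1)_+}2\,d\tau=\frac{Mb^4}{4(1+y)}.$$
The claim follows from $y(1+y)>15/16$.

By continuity, we may fix $k\in[1,(M+1)/2]$ with $T(k)=0$. The ratio $G_a/G_x$ increases in $v$ if $a\ge x$, and decreases otherwise. Subtracting its value at $v_0$ shows that
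$$(a^2-x^2)\int_0^1(f-k\theta)G_a\,dv\ge0\qquad\text{for all }a\in[0,1].$$
Together with (11) and (12), this gives
$$H(W_1\boxplus W_2)\ge h(p*q)-2qk\int_y^1\frac{\ell(\theta)}{v^2}\,dv.\tag{13}$$

*The error.* Substitute $\zeta=1/v-1$, and put $A=2qk(1+x^2)\le\alpha$ and $C=2qk(1-x^2)$. On $[y,1]$,
$$\frac fk=\frac{\zeta}{2qk\,[1+\zeta-x^2/(1+\zeta)]}\ge\frac\zeta{C+A\zeta}=:r.$$
The function $\ell$ decreases on $(0,1]$, and $\zeta=Cr/(1-Ar)$. Integration by parts bounds the integral in (13) by
$$\int_{r\le1}\ell(r)\,d\zeta=C\int_0^1\frac{1-r}{1-Ar}\,dr\le\frac C2\Big(1+\frac A2\Big).$$
The last step holds by convexity in $A\in[0,1/2]$: the integral equals $1/2$ at $A=0$, and $2-2\log2<5/8$ at $A=1/2$. Inserting $k\le(M+1)/2$ proves the proposition. ∎

**Theorem 6 (Mrs. Gerber's Lemma with quantum side information).** Let $\rho^{X_1B_1}$ and $\rho^{X_2B_2}$ be independent classical-quantum states, with binary $X_i$ of arbitrary distribution and finite-dimensional $B_i$. Let $p,q,\Gamma_*$ be given by (1) and (2). If $q>0$, then
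$$\Gamma\ge\Gamma_*-(1+q)\,q^2\Big(2+\frac1{8\,(p*q)}\Big),\tag{14}$$
$$\Gamma\ge\frac56\,\Gamma_*,\tag{15}$$
$$\Gamma\ge\Big(1-\frac3{\log(1/q)}\Big)\Gamma_*.\tag{16}$$
If $q=0$, then $\Gamma\ge\Gamma_*=0$ by strong subadditivity.

*Proof.* By Section IV we may assume that the channels are symmetric, that $H_1=h(p)$ and $H_2=h(q)$, and that $H_1+H_2\le\log2$. Then $q<0.1101$ and $\phi(x)\ge h(q)$, and Proposition 5 applies. Write its error as
$$\mathcal E=2q^2\,\Xi\,(1+b^4M/4),\qquad\Xi=M(1-x^2)(1+\alpha/2).$$
With $\eta=x^2/(1-x^2)$, we have $M(1-x^2)=1/(1+4q\bar q\eta)$. We also have
$$\alpha/2\le q(1+\eta/2)(1+x^2)\le q(1+3\eta/2).$$
Therefore
$$\Xi\le\frac{1+q+3q\eta/2}{1+4q\bar q\eta}\le1+q,\tag{17}$$
and the middle expression decreases in $\eta$. Since $b=1-2(p*q)$, we have $b^4M\le1/(4(p*q))$. This proves (14).

For (15), the power series of $\phi$ gives
$$\Gamma_*=\phi(x)-\phi(xy)\ge4q\bar q\Big[h(q)+\frac{x^4y^2}{12}\Big].\tag{18}$$
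Comparing term by term, $6\mathcal E\le\Gamma_*$ follows from the two inequalities
$$\Xi\le\frac{\bar q\,h(q)}{3q}\qquad\text{and}\qquad9qy^2M\,\Xi\le\bar q.\tag{19}$$

The right side of the first inequality decreases in $q$. For $q\le0.077$ it exceeds $1.08$, so (17) suffices. For $0.077\le q\le0.1101$ it exceeds $0.934$. In this range $\phi(x)>0.271>\phi(0.7)$, so $\eta>0.96$. Then (17) gives
$$\Xi\le\frac{1+2.44q}{1+3.84q\bar q}\le0.934.$$
After clearing the denominator, the last inequality is convex in $q$, and it holds at both endpoints.

For the second inequality, $1/M=(1-y^2)+y^2(1-x^2)$. The arithmetic–geometric mean inequality gives $y^2(1-x^2)M^2\le1/(16q\bar q)$. As $\alpha\le1/2$, the left side is at most $45/(64\bar q)$, which is less than $\bar q$. This proves (15).

For (16), write $s=p*q$. If $s\ge1/4$, then $\mathcal E\le2.8q^2$, while $\Gamma_*\ge3.5\,q\,h(q)$ by (18). If $s\le1/4$, then $\mathcal E\le0.7q^2/s$, while
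$$\Gamma_*\ge q(1-2p)\,h'(s)\ge0.24\,q\,h(s)/s.$$
Here we used that $sh'(s)/h(s)=1+\log\bar s/h(s)$ decreases and exceeds $0.48$ at $s=1/4$. In both cases
$$\mathcal E/\Gamma_*\le3q/h(q)\le3/\log(1/q).\qquad∎$$

**Remark.** Since $\Gamma_*$ is attained, (16) determines the least possible gain to leading order along the whole boundary of the entropy square, corners included. By (6), Theorem 6 also bounds the entropy of the better channel, because $H(X_2|X_1+X_2,B_1B_2)=\min\{H_1,H_2\}-\Gamma$.

## VII. The optimal bound for small and large entropies

The bound (10) loses information only in the first channel. If the second channel is not binary symmetric, then (5) is strict, and this can compensate for the loss. We are free to choose which channel comes first. The following scalar inequality shows that in the stated range one of the two choices succeeds.

**Lemma 7.** Let $0<q\le1/250$ and $0<t\le\min\{1/125,\ 2q^{2/3}\}$. Then, for all $s\in[0,1/2]$,
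$$\Delta(s):=h(s)-h(q)-\frac{F(s,t)-F(q,t)}{\beta(q,t)}\ \ge\ \psi_q(s).$$

*Proof.* Abbreviate $\beta=\beta(q,t)$, $L=h'(q)$, $\kappa=t/q$ and $z=\log(1+\kappa)$. We have $\beta L=L-(1-2t)h'(q*t)$ and
$$\log\big(1+(1-2q)\kappa\big)\le L-h'(q*t)\le\log(1+\kappa/\bar t).$$
By concavity of the logarithm,
$$\frac{(1-2q)z}L\le\beta\le\frac z{\bar tL}+2t.\tag{20}$$
Also $\Delta(q)=\Delta'(q)=0$, and (4) gives $\Delta''=(\sigma(s,t)/\beta-1)/(s\bar s)$.

*The range $s\le7q$.* Let $E(s)=\Delta(s)-d(s\|q)$. Then
$$E(7q)=\int_q^{7q}\Big(\frac{\sigma(r,t)}\beta-2\Big)\frac{7q-r}{r\bar r}\,dr.$$
The weight $(7q-r)/(r\bar r)$ has mass $d(7q\|q)\ge(7\log7-6)q>7.62q$. Its first moment is at most $18q^2/(1-7q)$, so its mean is below $2.44q$. Moreover $\sigma(r,t)\ge t/(t+r)$, which is convex in $r$. By Jensen's inequality, $E(7q)\ge0$ as soon as $2\beta(1+2.44/\kappa)\le1$.

Since $4t+9.76q\le0.07104$, (20) reduces this condition to
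$$u:=2z+\frac{4.88\,z}{e^z-1}\le0.92L.\tag{21}$$
The hypotheses give
$$L\ge\max\big\{5.517,\ \ 5.517+\log(\kappa/2),\ \ 3\log(\kappa/2)-0.005\big\}.$$
The function $u$ is convex in $z$, and $\log\kappa$ is concave in $z$. For $\kappa\le32$ it therefore suffices to check (21) at $\kappa\to0$, $\kappa=2$ and $\kappa=32$. There $u$ is at most $4.88$, $4.88$ and $7.53$, while the lower bounds on $0.92L$ exceed $5.07$, $5.07$ and $7.62$. For $\kappa\ge32$, the slope of $u$ in $\log\kappa$ is at most $2$, so the third lower bound on $L$ suffices. Hence $E(7q)\ge0$.

Since $\sigma$ decreases in $s$, $E''$ changes sign at most once, from positive to negative. Together with $E(q)=E'(q)=0$ and $E(7q)\ge0$, this gives $E\ge0$ on $[0,7q]$.

*The range $s>7q$.* We first show $\Delta(0.31)\ge0.31$. We have
$$F(s,t)-F(q,t)\le h(t)-F(q,t)=h(q*t)-h(q)\le(1-2q)tL.$$
By (20), $\Delta(0.31)\ge h(0.31)-h(q)-tL^2/z$.

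For fixed $q$, the quantity $tL^2/z$ increases in $t$, so we may bound it at the largest allowed $t$. Put $\Lambda=\log(1/t)$. At that $t$ we have $\kappa\ge2$ and $t(1+\kappa)\le t+4q^{1/3}<1$. Thus $\log3\le z\le\Lambda$, and $L\le\Lambda+z$. It follows that
$$\frac{tL^2}z\le\frac{t(\Lambda+\log3)^2}{\log3}<0.256,$$
where the last step uses $t\le1/125$. Therefore $\Delta(0.31)>0.619-0.027-0.256>0.31$.

The function $\Delta$ is first convex and then concave, and $\Delta(7q)\ge d(7q\|q)\ge7q$. On the part of the convex range beyond $7q$, we get $\Delta(s)\ge\frac76(s-q)\ge s$. On the concave part of $[7q,0.31]$, the inequality $\Delta(s)\ge s$ follows from its endpoints. Finally, $\Delta'(s)=h'(s)\,(1-\beta(s,t)/\beta)\ge0$ for $s\ge q$. So $\Delta(s)\ge0.31>1-\log2$ on $[0.31,1/2]$. ∎

**Theorem 8 (Optimal bound).** In the setting of Theorem 6, suppose that $p\le1/250$ and $q\ge p^{3/2}$. Then $\Gamma\ge\Gamma_*$, and this bound is attained. In particular, (2) holds for $H_1=H_2=H$ whenever $H\le0.037\log2$ or $H\ge0.963\log2$.

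*Proof.* As before, assume $q>0$, symmetric channels and $H_1+H_2\le\log2$. Write $H_i=h(q_i)$, so that $\{q_1,q_2\}=\{p,q\}$. Let $g_i$ be the loss of $W_i$ from Lemma 4. Label the channels so that
$$\beta(q_1,q_2)\,g_1\le\beta(q_2,q_1)\,g_2.\tag{22}$$

For $r\le1/250$ we have $h(2r)\ge1.78\,h(r)$. This follows from $r\log(1/r)+r\bar r\le h(r)\le r\log(1/r)+r$. Lemma 4 gives $H_1\le H_1+g_1\le1.73H_1$. Hence there is a $t\in[q_1,2q_1]$ with
$$h(t)=H_1+g_1=\int h\,d\mu_1.$$
Since $t\le2p\le\min\{1/125,\ 2q_2^{2/3}\}$, Lemma 7 applies to the pair $(q_2,t)$.

Integrate that lemma against $\nu_2$. Using $\int h\,d\nu_2=h(q_2)$ and Lemma 4, we obtain
$$\int F(s,t)\,d\nu_2(s)\le F(q_2,t)-\beta(q_2,t)\,g_2.$$
By (10) and (5), the left side is at least $H(W_1\circledast W_2)$. The concavity and monotonicity from Section III give
$$F(q_2,t)\le F(q_1,q_2)+\beta(q_1,q_2)\,g_1,\qquad\beta(q_2,t)\ge\beta(q_2,q_1).$$
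With (22), we conclude that $H(W_1\circledast W_2)\le F(q_1,q_2)$. By (6), this is $H(W_1\boxplus W_2)\ge h(q_1*q_2)$, as claimed.

Binary symmetric channels, and their duals, give equality. The last statement follows from $h(1/250)>0.037\log2$. ∎

## VIII. Conclusion and open questions

For independent bits with finite-dimensional quantum side information, the least gain is now known within a factor $5/6$ everywhere, and to leading order along the boundary of the entropy square. It is known exactly in the two regions of Theorem 8. These regions contain both ends of the diagonal, which is where polarization drives a channel.

The conjecture (2) is not settled here at other entropies. The constants in Theorem 8 were chosen to keep the verification short. However, (10) alone cannot prove the full conjecture. If $W_1$ has pure outputs, $W_2$ is binary symmetric and $H_1=H_2=\frac12\log2$, it yields a gain of only $0.136$, against $\Gamma_*=0.148$. A refinement of Theorem 2 that is tight for two pure-state channels would be a natural next step.
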